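\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Av}{\mathsf{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{assum}[lem]{Assumption}
\theoremstyle{definition}
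\newtheorem{eg}[lem]{Example}
\newtheorem{remark}[lem]{Remark}
\numberwithin{equation}{section}

\title{Consumption-Investment Problem in Large Rank-Based Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the power-utility consumption-investment problem to leading order in rank-based markets with a large number $d$ of stocks. The ranked coefficients are bounded and Lipschitz in the capital distribution, and the ranked covariance matrix has eigenvalues bounded above and below, uniformly in $d$. No regularity in the rank is needed, and convex rank-based constraints are allowed. The logarithm of the normalized value function is given by a deterministic control problem for a porous medium equation, up to an error of order $\Theta d^{-1/16}$, where $\Theta\le d$ measures the size of the investment opportunities. If $\Theta=o(d)$, the explicit Merton rule of a first-order model is optimal up to $o(\Theta)$. In the usual mean-field scaling $\Theta=d$ it need not be. For utility of terminal wealth in mean-field models with diagonal covariance, some regularity in rank and time, and constraints that are stable under averaging, we construct one portfolio that is optimal to leading order and depends on neither the coefficients nor the risk aversion.
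\end{abstract}

\section{Introduction}
Consider an investor with constant relative risk aversion $\gamma\in(0,\infty)\setminus\{1\}$ who trades a risk-free asset and $d$ stocks up to a fixed time $T$. With $p=1-\gamma$, her value function is
\begin{equation}\label{eq:value}
v(x,w)=\sup_{(\pi,c)}\E\bigg[\chi\int_0^Te^{-\beta t}\frac{c_t^p}{p}\,dt+\frac{V_T^p}{p}\bigg].
\end{equation}
Here $x$ is the vector of initial capitalizations, $w$ is the initial value of her wealth $V$, and $\chi\in\{0,1\}$ switches consumption on or off (see Section~\ref{sec:problem}). We ask how $v$ behaves, and how she should trade, when the returns follow a rank-based model and $d$ is large.

Rank-based models were designed to describe markets with thousands of stocks \cite{BFK,Fernholz}. Itkin \cite{Itkin} posed the consumption-investment problem for a general model of this kind, derived its HJB equation with Neumann conditions on the cone of ordered vectors, and proved a verification theorem. He solved the equation in first-order models, whose ranked coefficients are constant, and found that Merton's rule \cite{Merton} applied by rank is optimal. When the coefficients depend on the state, one is left with a nonlinear equation in $d$ space variables. On the other hand, the capital distribution of a large rank-based market is nearly deterministic \cite{JR13,KS,Shkolnikov}; see \cite{JR15} for consequences for long-run growth rates and \cite{BS} for markets with entry and exit. It is natural to guess that every large rank-based market looks to the investor like a time-dependent first-order model. We find the range in which this guess is right and the answer outside that range.

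We assume that the ranked coefficients are bounded and Lipschitz in the distribution of log-capitalizations, that this distribution initially has a bounded second moment, and that the ranked covariance matrix has eigenvalues bounded above and below. The dependence on the rank is arbitrary, and the ranked weights are confined to a closed convex set. A parameter $\Theta\in[1,d]$ bounds the attainable growth rates and their sensitivity to the state (Assumption~\ref{ass:scale}). Our main result, Theorem~\ref{thm:value}, is the formula
\begin{equation}\label{eq:intro}
v(x,w)=\frac{w^p}{p}\,\sup_\eta f(0;\nu^\eta)^\gamma\,\exp\big(O(\Theta d^{-1/16})\big),
\end{equation}
with a constant that does not depend on $d$. The function $f$ is the one in Itkin's solution of the first-order model. The supremum runs over \emph{deterministic} changes $\eta$ of the ranked drifts. Each $\eta$ moves the capital distribution along a solution of a porous medium equation, and $\nu^\eta$ is $p$ times the best growth rate along that solution minus the entropy cost of $\eta$.

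This has three consequences for trading. We measure the loss of a strategy by the logarithm of the factor by which its initial wealth must be raised to reach the utility $v$.
\begin{enumerate}[label=(\roman*)]
\item If $\Theta=o(d)$, the Merton rule of the first-order model obtained by freezing the coefficients along the deterministic capital distribution has loss $o(\Theta)$. For bounded $\Theta$ its loss tends to zero (Theorem~\ref{thm:rules}).
\item If $\Theta=d$, which is the case for an unconstrained investor facing excess returns of order one, this rule can have a loss of order $d$. So can the Merton rule evaluated at the exact current state (Proposition~\ref{prop:failure}). Intertemporal hedging therefore survives the law of large numbers.
\item Consider utility of terminal wealth in a mean-field model with diagonal covariance, some regularity in rank and time, and constraints stable under averaging. Then a single mixture of deterministic rank-based rules has loss $O(d^{39/40})$ for every $\gamma\ne1$ (Theorem~\ref{thm:universal}). It uses no information about the coefficients, so no drift has to be calibrated. Long-only and open market constraints \cite{KK} are allowed.
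\end{enumerate}
The mixture in (iii) follows Cover's construction \cite{Cover}, whose optimality for long-run growth is studied in \cite{CSW}. Here the horizon is fixed and the criterion is expected power utility. When $\Theta=d$ all our statements concern the leading exponential order, and we do not claim that the error exponents are sharp.

The mathematical core of the paper is a pathwise approximation of the ranked market by the porous medium equation, with an algebraic rate that is uniform over all adapted drifts of bounded energy (Proposition~\ref{prop:tracking}). The closest earlier result is the large deviation principle of Dembo, Shkolnikov, Varadhan and Zeitouni \cite{DSVZ}, which treats independent noises and state-independent coefficients that are regular functions of the rank. Corollary~\ref{cor:laplace} is a quantitative counterpart without these restrictions. Algebraic rates in mean-field control \cite{CDJS} do not apply directly, because the rank is a discontinuous function of the empirical measure and here it enters the volatility. We also use the entropy approach to large deviations \cite{BD,BDF}, the classical link between risk-sensitive and deterministic control \cite{FS}, and the description of power utility by a backward SDE \cite{CH,HIM}.

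Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:curve} proves the approximation of the market. Formula \eqref{eq:intro} is motivated and proved in Section~\ref{sec:value}. Section~\ref{sec:first} treats first-order rules and Section~\ref{sec:mf} treats mean-field models.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean and operator norms, $\one$ for the vector of ones and $\|\cdot\|_m$ for the norm of $L^m(0,1)$. A vector $z\in\R^N$ is identified with the function equal to $z_k$ on the \emph{cell} $((k-1)/N,k/N]$, so that $\|z\|_2^2=|z|^2/N$. Averaging over these cells is denoted by $\Av_N$. A \emph{curve} is a nonincreasing function in $L^2(0,1)$, and $\Kcal$ is the set of curves. For curves, $\|Q-Q'\|_1$ is the $1$-Wasserstein distance between their distributions. The set $\Dcal$ consists of the paths $q:[0,T]\to\Kcal$ that are continuous in $L^1$ and bounded in $L^2$, and $\dist(q,q')=\sup_t\|q_t-q'_t\|_1$. Unless stated otherwise, constants $C$ depend only on $T,\gamma,\beta$ and the number $K\ge1$ in our assumptions.

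\section{The consumption-investment problem}\label{sec:problem}
\subsection{Financial market}
The interest rate is a constant $r$. Let $X_1,\dots,X_d$ be the capitalizations and let $\Rcal_i(t)$ be the rank of $X_i(t)$, counted from the top with ties broken by index. Let $Y_t\in\R^d\cap\Kcal$ be the vector of ranked log-capitalizations. As in \cite{Itkin},
\begin{equation}\label{eq:X}
\frac{dX_i(t)}{X_i(t)}=\mu_{\Rcal_i(t)}(t,Y_t)\,dt+\sum_{j=1}^d\sigma_{\Rcal_i(t)\Rcal_j(t)}(t,Y_t)\,dW_j(t),\qquad X(0)=x,
\end{equation}
for a Brownian motion $W$. The ranked coefficients $\mu$ and $\sigma$ are measurable maps from $[0,T]\times\Kcal$ to $\R^d$ and $\R^{d\times d}$, and $a=\sigma\sigma^\top$. Coefficients given only on ordered vectors are extended to $\Kcal$ by composing them with $\Av_d$.

\begin{assum}\label{ass:coef}
We have $|r|\le K$, $\|Y_0\|_2\le K$, $|\mu_k|\le K$ for all $k$, $K^{-1}I\le a\le KI$, and
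\[
\|\mu(t,Q)-\mu(t,Q')\|_1+|\sigma(t,Q)-\sigma(t,Q')|\le K\|Q-Q'\|_1 .
\]
\end{assum}

The bound on $Y_0$ holds for Pareto capital distributions in suitable units. The drift of a stock may depend on its rank, its own size and cross-sectional averages. The covariance may depend on ranks and cross-sectional averages. Its upper bound excludes strong common factors; see Remark~\ref{rem:factor} for a market factor. Weak solutions of \eqref{eq:X} exist \cite[Section~2.1]{Itkin}. We fix any one of them, with augmented filtration $\Fcal^{X,W}$.

\subsection{Ranked market capitalizations}
The process $B$ defined by $dB_l=\sum_j1_{\{\Rcal_j=l\}}dW_j$ is an $\Fcal^{X,W}$-Brownian motion. The ranked process satisfies
\begin{equation}\label{eq:Y}
dY_k=\big(\mu_k-\tfrac12a_{kk}\big)(t,Y)\,dt+\big(\sigma(t,Y)\,dB\big)_k+dL_k-dL_{k-1},
\end{equation}
where $L_0=L_d=0$ and each other $L_k$ is continuous, nondecreasing and flat off $\{Y_k=Y_{k+1}\}$ (compare \cite{BG}). Indeed, ties occupy zero time by ellipticity and the occupation formula. The sum of the $k$ largest coordinates is a convex function, and it is locally linear where ranks $k$ and $k+1$ are not tied. It\^o's formula for its mollifications gives \eqref{eq:Y} summed over the first $k$ ranks. No assumption on triple collisions is involved.

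Equation \eqref{eq:Y} has Lipschitz coefficients and normal reflection in a convex cone. By \cite{Tanaka} it has a pathwise unique strong solution, so $Y$ is adapted to the filtration $\Fcal^B$ of $B$.

\subsection{The stochastic optimal control problem}
Let $\pi_k$ be the proportion of wealth held in the stock of rank $k$, and let $c\ge0$ be the consumption rate, with $c=0$ if $\chi=0$. Wealth evolves as
\[
dV=V\big(r+\pi^\top(\mu-r\one)\big)dt+V\pi^\top\sigma\,dB-c\,dt,\qquad V_0=w>0 .
\]
A pair $(\pi,c)$ is admissible if it is $\Fcal^{X,W}$-predictable, $\int_0^T(|\pi|^2+c)\,dt<\infty$, $V>0$, and $\pi$ takes values in a given set $\Pi\subset\R^d$. The supremum in \eqref{eq:value} runs over admissible pairs, and $\beta\ge0$. If $J(\pi,c)$ is the expectation in \eqref{eq:value}, the \emph{loss} of the pair is
\[
\Lcal(\pi,c)=\frac1p\log\frac{v(x,w)}{J(\pi,c)}\in[0,\infty].
\]
Multiplying wealth and consumption by $e^{\Lcal}$ raises the expected utility to $v(x,w)$.

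\subsection{Control set}
\begin{assum}\label{ass:scale}
The set $\Pi$ is closed and convex. For some $\Theta\in[1,d]$ it contains a point $\pi^\circ$ with $|\pi^\circ|^2\le K\Theta$, and for all $\pi\in\Pi$,
\begin{align*}
|\pi^\top(\mu(t,Q)-r\one)|&\le K(\Theta+\sqrt\Theta\,|\pi|),\\
|\pi^\top(\mu(t,Q)-\mu(t,Q'))|&\le K(\Theta+\sqrt\Theta\,|\pi|)\,\|Q-Q'\|_1^{1/2}.
\end{align*}
\end{assum}

\begin{eg}\label{eg:scale}
Let Assumption~\ref{ass:coef} hold and let $\Pi$ be closed and convex with a point of norm at most one. The unconstrained, long-only, fully invested and open market sets of \cite{Itkin} are of this type. After enlarging $K$, Assumption~\ref{ass:scale} holds in the following cases.
\begin{enumerate}[noitemsep]
\item With $\Theta=d$, always. This follows from $|\mu-\mu'|^2\le2Kd\|\mu-\mu'\|_1$.
\item If $\sum_k|\pi_k|\le\Theta$ on $\Pi$ and each $\mu_k$ is $K$-Lipschitz for $\|\cdot\|_1$. Long-only, fully invested portfolios give $\Theta=1$.
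\item If $\mu=r\one+\sqrt{\Theta/d}\,\mu'$ and $\mu'$ obeys the bounds on the drift in Assumption~\ref{ass:coef}. The squared Sharpe ratio is then $O(\Theta)$.
\end{enumerate}
\end{eg}

\section{The capital distribution curve}\label{sec:curve}
\subsection{A stability estimate}
By \emph{inputs} we mean functions $b,\alpha$ on $[0,T]\times(0,1)$ with $b$ square integrable and $K^{-1}\le\alpha\le K$. They prescribe a growth rate and a variance at each relative rank. For $Q\in\Dcal$ and a smooth $\varphi$ with $\varphi''$ of compact support, put
\[
N^\varphi_t=\int_0^1\big(\varphi(Q_t)-\varphi(Q_0)\big)du-\int_0^t\!\!\int_0^1\Big(b_s\varphi'(Q_s)+\tfrac12\alpha_s\varphi''(Q_s)\Big)du\,ds .
\]
We call $Q$ a \emph{solution} if every $N^\varphi$ vanishes. In terms of $F_t(y)=\mathrm{Leb}\{u:Q_t(u)>y\}$, this is the weak form of the porous medium equation
\begin{equation}\label{eq:pme}
\partial_tF=\tfrac12\partial_{yy}\int_0^F\alpha_t(u)\,du-\partial_y\int_0^Fb_t(u)\,du .
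\end{equation}
If the inputs are predictable and $Q$ is adapted, we call $Q$ an \emph{$\varepsilon$-solution} if every $N^\varphi$ is a martingale with $d\langle N^\varphi\rangle\le K\varepsilon\sup|\varphi'|^2\,dt$.

The next lemma compares twice integrated distributions, as in the $H^{-1}$ method for \eqref{eq:pme} \cite{Vazquez}. A quadratic functional would need a bounded $b$. An exponential one handles square integrable $b$, which is what the control problem produces.

\begin{lem}\label{lem:stability}
Let $\varepsilon\in(0,1]$ and let $Q,Q'$ be $\varepsilon$-solutions with the same inputs and deterministic initial curves. With $R=1+\sup_t(\|Q_t\|_2+\|Q'_t\|_2)$,
\[
\big(\E\dist(Q,Q')\big)^2\le C\,\E[R]\,\bigg(\|Q_0-Q_0'\|_1+\varepsilon^{1/4}\,\E\Big[R+\int_0^T\|b_t\|_2^2\,dt\Big]\bigg).
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Let $\Delta_t(y)=\int_0^1\big((Q_t-y)^+-(Q'_t-y)^+\big)du$ and $D=F-F'$. Then $|\Delta_t|\le\|Q_t-Q'_t\|_1$, $\partial_y\Delta=-D$ and $|D|\le1$. The functions $g=\int_{F'}^Fb\,du$ and $h=\int_{F'}^F\alpha\,du$ satisfy
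\[
|g|\le\|b_t\|_2|D|^{1/2},\qquad |h|\le K|D|,\qquad hD\ge D^2/K .
\]
Let a superscript $\delta$ denote mollification in $y$. Taking $\varphi$ to be a mollification of $(\,\cdot-y)^+$ shows that $\Delta^\delta(y)$ is a semimartingale with drift $g^\delta-\frac12\partial_yh^\delta$ and quadratic variation rate at most $4K\varepsilon$.

Put $\lambda=2\varepsilon^{-3/4}$ and $\Psi_t=\int_\R e^{-|y|}\cosh(\lambda\Delta_t(y))\,dy$. Stop when $\|Q_t-Q_t'\|_1+\int_0^t\|b\|_2^2ds$ reaches a large level. Apply It\^o's formula to $\cosh(\lambda\Delta^\delta(y))$, integrate against $e^{-|y|}dy$, integrate the term $\partial_yh^\delta$ by parts, and let $\delta\to0$ by dominated convergence. This shows that the drift of $\Psi$ is at most
\[
\int_\R e^{-|y|}\cosh(\lambda\Delta)\Big(\lambda|g|+\tfrac\lambda2|h|-\tfrac{\lambda^2}2hD+2K\varepsilon\lambda^2\Big)dy .
\]
With $z=\lambda|D|$, Young's inequality bounds the bracket by
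\[
\lambda^{1/2}\|b_t\|_2\,z^{1/2}+\frac{Kz}2-\frac{z^2}{2K}+2K\varepsilon\lambda^2\le\omega_t:=C\big(1+\lambda^{2/3}\|b_t\|_2^{4/3}+\varepsilon\lambda^2\big).
\]
Hence $\Psi_t\exp(-\int_0^t\omega)$ is a positive supermartingale. It exceeds $e^s\Psi_0$ with probability at most $e^{-s}$, and $\Psi_0\le2e^{\lambda\|Q_0-Q'_0\|_1}$. By the choice of $\lambda$,
\begin{equation}\label{eq:Psi}
\frac1\lambda\,\E\sup_t\log\Psi_t\le\|Q_0-Q_0'\|_1+C\varepsilon^{1/4}\Big(1+\E\int_0^T\|b_t\|_2^2\,dt\Big).
\end{equation}

\emph{Step 2.} Fix $t$ and omit it. Since $\Delta$ is $1$-Lipschitz, integration over $[y-1/\lambda,y+1/\lambda]$ gives
\[
\lambda|\Delta(y)|\le\log\Psi+|y|+2+\log\lambda .
\]
Let $S(u)=\int_0^u(Q-Q')$. We have $\int_0^uQ=\min_y\{uy+\int_0^1(Q-y)^+\}$, with the minimum attained at $y=Q(u)$. Therefore $\Delta(Q(u))\le S(u)\le\Delta(Q'(u))$. Monotonicity gives
\begin{equation}\label{eq:tail}
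|Q(u)|\le\|Q\|_2\,\big(u\wedge(1-u)\big)^{-1/2}.
\end{equation}
Use this on $[1/\lambda,1-1/\lambda]$, and use $|S(u)-S(u')|\le R|u-u'|^{1/2}$ outside that interval. We obtain
\begin{equation}\label{eq:S}
\sup_u|S(u)|\le\lambda^{-1}(\log\Psi+2+\log\lambda)+2R\lambda^{-1/2}.
\end{equation}

\emph{Step 3.} Let $\psi(u)=(u\wedge(1-u))^{2/3}$, so that $\psi'\in L^2$ and $1/\psi\in L^1$. By \eqref{eq:tail}, $\psi Q$ vanishes at both endpoints. Thus $\int\psi\,|dQ|=\int\psi'Q\,du$, and $\psi Q$ has total variation at most $2\|\psi'\|_2\|Q\|_2$. The Cauchy--Schwarz inequality and integration by parts give
\[
\|Q-Q'\|_1^2\le C\int_0^1\psi\,(Q-Q')^2du=-C\int_0^1S\,d\big(\psi(Q-Q')\big)\le CR\sup_u|S(u)| .
\]
Take square roots, suprema over $t$ and expectations. The Cauchy--Schwarz inequality, \eqref{eq:Psi} and \eqref{eq:S} complete the proof.
\end{proof}

Reflected systems provide approximate solutions. Suppose that an ordered $\R^N$-valued process satisfies
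\begin{equation}\label{eq:system}
dY_k=(\Av_Nb)_k\,dt+dM_k+dL_k-dL_{k-1},
\end{equation}
with $L$ as in \eqref{eq:Y}. Here $M$ is a continuous martingale whose covariation rate is at most $KI$ and has diagonal $\Av_N\alpha$. The terms in $dL$ cancel in It\^o's formula for $N^{-1}\sum_k\varphi(Y_k)$, and $\varphi'(Y)$, $\varphi''(Y)$ are constant on cells. So $Y$ is a $1/N$-solution with inputs $(b,\alpha)$. Similarly, $(1+\|Y\|_2^2)^{1/2}$ has drift at most $\|b\|_2+K$ and quadratic variation rate at most $K/N$, which gives
\begin{equation}\label{eq:moment}
\E\sup_t\|Y_t\|_2\le C+\|Y_0\|_2+\E\int_0^T\|b_t\|_2\,dt .
\end{equation}

The coupling of two reflected systems in the next proof follows Jourdain and Reygner \cite{JR13}.

\begin{prop}\label{prop:pme}
For deterministic inputs and $Q_0\in\Kcal$ there is a unique solution $Q$. Let $Q'$ be the solution for other data $(Q_0',b',\alpha')$ and let $e=Q-Q'$. For every convex $\phi\in C^2(\R)$ with bounded first and second derivatives,
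\begin{equation}\label{eq:kato}
\int_0^1\phi(e_t)\,du\le\int_0^1\phi(e_0)\,du+\int_0^t\!\!\int_0^1\Big(\phi'(e)(b-b')+\tfrac12\phi''(e)\big(\sqrt\alpha-\sqrt{\alpha'}\big)^2\Big)du\,ds .
\end{equation}
Moreover, for $t'\le t$,
\begin{align}
\|e_t\|_1&\le\|e_0\|_1+\int_0^t\|b-b'\|_1\,ds+\Big(\int_0^t\|\sqrt\alpha-\sqrt{\alpha'}\|_2^2\,ds\Big)^{1/2},\label{eq:lip}\\
\|Q_t-Q_{t'}\|_2&\le2\int_{t'}^t\|b\|_2\,ds+\sqrt{K(t-t')} .\label{eq:time}
\end{align}
\end{prop}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:stability} as $\varepsilon\to0$. For existence, let $Y^N$ solve the Skorokhod problem \eqref{eq:system} from $\Av_NQ_0$ with $dM_k=(\Av_N\alpha)_k^{1/2}dB_k^N$, all Brownian motions being independent \cite{Tanaka}. By Lemma~\ref{lem:stability} and \eqref{eq:moment}, the $Y^N$ are Cauchy for $\E\dist$. The limit is deterministic by the zero-one law and lies in $\Dcal$ by Fatou's lemma. It is a solution because the martingales $N^\varphi$ tend to zero.

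Now drive the approximations $Y^N$ and $Y'^N$ of $Q$ and $Q'$ by the same Brownian motion, and let $e^N=Y^N-Y'^N$. In It\^o's formula for $\sum_k\phi(e^N_k)$ the reflections contribute
\[
\sum_k\big(\phi'(e^N_k)-\phi'(e^N_{k+1})\big)(dL_k-dL'_k).
\]
This is nonpositive, since $e^N_k\le e^N_{k+1}$ when $L_k$ grows and $e^N_k\ge e^N_{k+1}$ when $L'_k$ grows. Dividing by $N$, taking expectations and letting $N\to\infty$ proves \eqref{eq:kato}. The argument also applies when $Q'$ is constant in time and $b'=\alpha'=0$.

For \eqref{eq:lip}, change $(Q_0,b)$ and $\alpha$ one after the other. Let $\phi$ approximate $|\cdot|$ for the first change and the square function for the second. Finally, comparing $Q$ on $[t',t]$ with the constant curve $Q_{t'}$ gives $\|Q_t-Q_{t'}\|_2^2\le\int_{t'}^t(2\|Q_s-Q_{t'}\|_2\|b_s\|_2+K)\,ds$, which implies \eqref{eq:time}.
\end{proof}

\subsection{Changes of drift}
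Let Assumption~\ref{ass:coef} hold. For a square integrable $\eta$ on $[0,T]\times(0,1)$ and $q\in\Dcal$, let $\Scal^\eta q$ be the solution started at $Y_0$ with inputs
\[
b_t=\mu(t,q_t)-\tfrac12\diag a(t,q_t)+\eta_t,\qquad\alpha_t=\diag a(t,q_t).
\]
By \eqref{eq:lip}, $\|(\Scal^\eta q-\Scal^\eta q')_t\|_1^2\le C\int_0^t\|q_s-q_s'\|_1^2\,ds$. By \eqref{eq:time}, $\Scal^\eta q$ stays in a ball of $L^2$ that does not depend on $q$. Picard iteration therefore gives a unique fixed point $Q^\eta=\Scal^\eta Q^\eta$. This is the \emph{controlled capital distribution curve}. Its restriction to $[0,t]$ depends only on the restriction of $\eta$. Gronwall's inequality gives
\begin{equation}\label{eq:fixed}
\dist(q,Q^\eta)\le C\dist(q,\Scal^\eta q),\qquad\dist(Q^\eta,Q^{\eta'})\le C\int_0^T\|\eta_t-\eta_t'\|_1\,dt .
\end{equation}
Only the diagonal of $a$ enters $Q^\eta$.

Write $\Hcal_0=L^2([0,T];\R^d)$. Let $\Hcal\supset\Hcal_0$ consist of the $\Fcal^B$-predictable $\R^d$-valued $\eta$ for which the stochastic exponential of $\int(\sigma^{-1}\eta)^\top dB$ defines a probability $\P^\eta$ with $\E^\eta\int_0^T|\eta|^2dt<\infty$. Under $\P^\eta$ we have $\sigma\,dB=\eta\,dt+\sigma\,dB^\eta$ for a Brownian motion $B^\eta$. For $\eta\in\Hcal$ the curve $Q^\eta$ is defined path by path.

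\begin{prop}\label{prop:tracking}
Under Assumption~\ref{ass:coef}, every $\eta\in\Hcal$ satisfies
\[
\E^\eta\dist(Y,Q^\eta)\le Cd^{-1/8}\Big(1+\frac1d\,\E^\eta\int_0^T|\eta_t|^2dt\Big).
\]
\end{prop}

\begin{proof}
The process $\Scal^\eta Y$ is adapted by \eqref{eq:lip}. Under $\P^\eta$, the process $Y$ is a $1/d$-solution with the inputs that define $\Scal^\eta Y$. Apply Lemma~\ref{lem:stability} to these two processes, bound $\E^\eta R$ by \eqref{eq:moment} and \eqref{eq:time}, and use \eqref{eq:fixed} with $q=Y$.
\end{proof}

It follows that adapted changes of drift are hardly better than deterministic ones.

\begin{lem}\label{lem:derandom}
Let Assumption~\ref{ass:coef} hold and let $\Theta\in[1,d]$, $M\ge1$. Suppose that a measurable $\Phi:\Dcal\times\Hcal_0\to\R$ satisfies $\Phi(q,0)\ge-M\Theta$ and
\[
\Phi(q,\eta)\le M\Theta-\frac1M\int_0^T|\eta|^2dt,\qquad
|\Phi(q,\eta)-\Phi(q',\eta)|\le M\Big(\Theta+\int_0^T|\eta|^2dt\Big)\dist(q,q')^{1/2}.
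\]
Then, with $C$ depending also on $M$,
\[
\Big|\sup_{\eta\in\Hcal}\E^\eta\Phi(Y,\eta)-\sup_{\eta\in\Hcal_0}\Phi(Q^\eta,\eta)\Big|\le C\Theta d^{-1/16}.
\]
\end{lem}

\begin{proof}
Both suprema are at least $-M\Theta$, so both may be restricted to $\eta$ with $\E^\eta\int|\eta|^2dt\le2M^2\Theta$. For such $\eta$, Proposition~\ref{prop:tracking} gives $\E^\eta\dist(Y,Q^\eta)^{1/2}\le Cd^{-1/16}$. Applied to deterministic $\eta$, this bounds the first supremum from below.

For the upper bound, let $\Phi^*$ be the second supremum. On the event $\{\int|\eta|^2dt>2M^2\Theta\}$ we have $\Phi(Y,\eta)\le-M\Theta\le\Phi^*$. On its complement, $\Phi(Y,\eta)\le\Phi^*+C\Theta\dist(Y,Q^\eta)^{1/2}$. Take expectations.
\end{proof}

We combine this with the Gibbs variational formula. If $\Xi$ is $\Fcal^B_T$-measurable and has all exponential moments, then
\begin{equation}\label{eq:gibbs}
\log\E e^\Xi=\sup_{\eta\in\Hcal}\E^\eta\Big[\Xi-\frac12\int_0^T\eta_t^\top a(t,Y_t)^{-1}\eta_t\,dt\Big].
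\end{equation}
Indeed, the measures $\P^\eta$ are exactly the equivalent probabilities on $\Fcal^B_T$ of finite entropy, and the subtracted term is that entropy \cite{BD,Follmer}. Taking $\Theta=d$ in Lemma~\ref{lem:derandom} gives a Laplace principle with a rate.

\begin{cor}\label{cor:laplace}
Under Assumption~\ref{ass:coef}, if $\phi:\Dcal\to[-K,K]$ is $K$-Lipschitz, then
\[
\bigg|\frac1d\log\E e^{d\phi(Y)}-\sup_{\eta\in\Hcal_0}\Big\{\phi(Q^\eta)-\frac1{2d}\int_0^T\eta_t^\top a(t,Q^\eta_t)^{-1}\eta_t\,dt\Big\}\bigg|\le Cd^{-1/16}.
\]
\end{cor}

\section{Variational approach}\label{sec:value}
Assumptions~\ref{ass:coef} and~\ref{ass:scale} are in force in this section and the next.

\subsection{Heuristic discussion}
Suppose that $\chi=0$ and put $\Xi=p\log(V_T/w)$ in \eqref{eq:gibbs}. The right side becomes the supremum of $\E^\eta\int_0^T\ell(t,Y_t,\pi_t,\eta_t)\,dt$, where, with coefficients evaluated at $(t,Q)$,
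\begin{equation}\label{eq:ell}
\ell(t,Q,\pi,\eta)=p\Big[r+\pi^\top(\mu-r\one+\eta)-\tfrac12\pi^\top a\pi\Big]-\tfrac12\eta^\top a^{-1}\eta .
\end{equation}
The best reply to $\eta$ is the growth-optimal portfolio $\widehat\pi(t,Q,\eta)$, which maximizes the square bracket over $\Pi$. Proposition~\ref{prop:tracking} suggests replacing $Y$ by $Q^\eta$. We therefore set
\[
\nu(t,Q,\eta)=\ell\big(t,Q,\widehat\pi(t,Q,\eta),\eta\big),\qquad\nu^\eta_t=\nu(t,Q^\eta_t,\eta_t).
\]
The relevant $\eta$ have $|\eta|^2$ of order $\Theta$, and they move the curve by $O(\sqrt{\Theta/d})$. Thus $\Theta=d$ is the scale at which the investor starts to care about atypical capital distributions.

Consumption enters as in Merton's problem. For an integrable function $\nu$ of time, define
\begin{equation}\label{eq:f}
f(t;\nu)=e^{\frac1\gamma\int_t^T\nu}+\chi\int_t^Te^{-\frac\beta\gamma s+\frac1\gamma\int_t^s\nu}\,ds .
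\end{equation}
For constant $\nu$ and $\chi=1$, this is the function in \cite[Section~4.1]{Itkin}. The function $G=\gamma\log f(\cdot\,;\nu)$ solves
\begin{equation}\label{eq:ode}
-\dot G_t=\nu_t+\gamma\chi e^{-(\beta t+G_t)/\gamma},\qquad G_T=0 .
\end{equation}

\subsection{The value function}
\begin{theorem}\label{thm:value}
Let Assumptions~\ref{ass:coef} and~\ref{ass:scale} hold, let $\gamma\in(0,\infty)\setminus\{1\}$ and let $\chi\in\{0,1\}$. For every weak solution of \eqref{eq:X},
\[
\Big|\log\frac{p\,v(x,w)}{w^p}-G^*\Big|\le C\Theta d^{-1/16},\qquad\text{where}\quad G^*=\sup_{\eta\in\Hcal_0}\gamma\log f(0;\nu^\eta)
\]
and $C$ depends only on $K,T,\gamma,\beta$.
\end{theorem}

We first record some properties of $\nu$. The square bracket in \eqref{eq:ell} is at least $-C\Theta-C\sqrt\Theta|\eta|$ at $\pi^\circ$. For any $\delta\in(0,1)$ it is at most $C_\delta\Theta+\pi^\top\eta-\frac{1-\delta}2\pi^\top a\pi$ on $\Pi$. Choosing $\delta$ with $p<1-\delta$, we find $C_1$ such that
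\begin{equation}\label{eq:coercive}
|\widehat\pi|^2+|\nu|\le C_1(\Theta+|\eta|^2),\qquad\nu\le C_1\Theta-|\eta|^2/C_1 .
\end{equation}
The two assumptions also give, for $\pi\in\Pi$,
\begin{equation}\label{eq:holder}
\begin{aligned}
|\ell(t,Q,\pi,\eta)-\ell(t,Q',\pi,\eta)|&\le C(\Theta+|\pi|^2+|\eta|^2)\|Q-Q'\|_1^{1/2},\\
|\nu(t,Q,\eta)-\nu(t,Q',\eta)|&\le C(\Theta+|\eta|^2)\|Q-Q'\|_1^{1/2}.
\end{aligned}
\end{equation}
The second line follows from the first by testing with the two maximizers.

The Hamiltonian of the investor's problem is
\[
H(t,Q,z)=\tfrac12z^\top az+p\max_{\pi\in\Pi}\Big[r+\pi^\top(\mu-r\one+az)-\tfrac\gamma2\pi^\top a\pi\Big].
\]
Its maximizer $\pi^*$ satisfies $|\pi^*|^2\le C(\Theta+|z|^2)$. We claim that
\begin{equation}\label{eq:H}
H(t,Q,z)=\max_{\eta}\big\{\ell(t,Q,\pi^*,\eta)+\eta^\top z\big\}=\max_{\eta}\big\{\nu(t,Q,\eta)+\eta^\top z\big\},
\end{equation}
with both maxima attained at $\eta^*=a(z+p\pi^*)$. For fixed $\pi$, completing the square shows that $\max_\eta\{\ell+\eta^\top z\}$ is the expression defining $H$, with the bracket evaluated at $\pi$. This gives the first equality. It also gives $\nu+\eta^\top z\le H$: for $p>0$ by interchanging maxima, and for $p<0$ because $\nu\le\ell(t,Q,\pi^*,\cdot)$. Finally, $\mu+\eta^*-a\pi^*=\mu+az-\gamma a\pi^*$. The two concave brackets thus have the same gradient at $\pi^*$, and so $\pi^*=\widehat\pi(t,Q,\eta^*)$.

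\begin{lem}\label{lem:truncate}
For $q\in\Dcal$ and $\eta\in\Hcal_0$ there is $\eta'\in\Hcal_0$ with $\int_0^T|\eta'|^2dt\le2C_1^2T\Theta$ and
\[
\gamma\log f\big(0;\nu(\cdot,q,\eta)\big)\le\gamma\log f(0;\nu^{\eta'})+C\Theta\dist(q,Q^\eta)^{1/2}.
\]
In particular, the supremum defining $G^*$ may be restricted to controls with this energy bound.
\end{lem}

\begin{proof}
Let $\tau$ minimize $s\mapsto\int_0^s(|\eta|^2-2C_1^2\Theta)\,dt$ on $[0,T]$, and let $\eta'=\eta1_{[0,\tau]}$. The energy bound holds, and $Q^{\eta'}=Q^\eta$ on $[0,\tau]$. For $s\le\tau$, \eqref{eq:holder} gives
\[
\int_0^s\nu(t,q_t,\eta_t)\,dt\le\int_0^s\nu^{\eta'}_tdt+C\Theta\dist(q,Q^\eta)^{1/2}.
\]
For $s>\tau$ we have $\int_\tau^s|\eta|^2dt\ge2C_1^2\Theta(s-\tau)$. By \eqref{eq:coercive}, $\int_\tau^s\nu(t,q_t,\eta_t)\,dt\le-C_1\Theta(s-\tau)\le\int_\tau^s\nu^{\eta'}_tdt$. So the display holds for all $s$, and the claim follows from \eqref{eq:f}. For the last assertion take $q=Q^\eta$.
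\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{Step 1: a backward equation.} Following \cite{CH,HIM}, consider in the filtration $\Fcal^B$
\begin{equation}\label{eq:bsde}
-dU_t=\big(H(t,Y_t,Z_t)+\gamma\rho_t\big)dt-Z_t^\top\sigma\,dB_t,\qquad\rho_t=\chi e^{-(\beta t+U_t)/\gamma},\qquad U_T=0 .
\end{equation}
Let $\underline U=\gamma\log f(\cdot\,;-C_1\Theta)$, and first replace $U$ by $U\vee\underline U$ in $\rho$. The generator is then continuous in $(U,Z)$ and bounded by a multiple of $1+|Z|^2$. Such an equation has a solution with $U$ bounded \cite[Theorem~2.3]{Kobylanski}, and $\int Z^\top\sigma\,dB$ is then a BMO martingale \cite{HIM}. By \eqref{eq:coercive} and \eqref{eq:H}, $H\ge\nu(\cdot,\cdot,0)\ge-C_1\Theta$. Hence $(\underline U-U)^+$ is a bounded submartingale vanishing at $T$, so $U\ge\underline U$ and \eqref{eq:bsde} holds. Evaluating \eqref{eq:f} gives
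\begin{equation}\label{eq:apriori}
U_0\ge-C_1T\Theta,\qquad0\le\rho\le C\Theta .
\end{equation}

For an admissible pair, It\^o's formula in $\Fcal^{X,W}$ shows that
\begin{equation}\label{eq:super}
\frac{V_t^p}pe^{U_t}+\chi\int_0^te^{-\beta s}\frac{c_s^p}p\,ds
\end{equation}
is a local supermartingale. If $p>0$ it is positive, so $J(\pi,c)\le w^pe^{U_0}/p$. If $p<0$, add the strategy with initial wealth $\delta$, weights $\pi^\circ$ and consumption equal to $\chi$ times its wealth. The sum is admissible by convexity of $\Pi$ and has larger utility. For the sum, \eqref{eq:super} is bounded below by an integrable random variable. Letting $\delta\to0$ gives the same bound on $J(\pi,c)$.

For $\pi=\pi^*(t,Y,Z)$ and $c=\rho V$, the process \eqref{eq:super} is a local martingale. Moreover, $V^pe^U$ equals $w^pe^{U_0-\int\rho}$ times the stochastic exponential of the BMO martingale $\int(Z+p\pi^*)^\top\sigma\,dB$. This exponential is uniformly integrable \cite[Theorem~2.3]{Kazamaki}, so \eqref{eq:super} is a martingale. We conclude that $v=w^pe^{U_0}/p$.

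\emph{Step 2: upper bound.} Let $\eta^*=a(Z+p\pi^*)$ and $\nu^*_t=\nu(t,Y_t,\eta^*_t)$, and write $\E^*$ for $\E^{\eta^*}$. The Girsanov transform by a BMO martingale preserves the BMO property \cite[Theorem~3.6]{Kazamaki}. Hence $\eta^*\in\Hcal$, and \eqref{eq:H} gives $-dU=(\nu^*+\gamma\rho)\,dt-dM$ for a square integrable $\P^{\eta^*}$-martingale $M$. Taking expectations and using \eqref{eq:coercive} and \eqref{eq:apriori} gives
\[
\E^*\int_0^T|\eta_t^*|^2dt\le C\Theta .
\]
Define $G=\gamma\log f(\cdot\,;\nu^*)$ path by path. By \eqref{eq:ode} and convexity of the exponential, $-\dot G\ge\nu^*+\gamma\rho-\rho(G-U)$. Therefore
\[
G_0\ge\int_0^Te^{-\int_0^t\rho}\,(\nu_t^*+\gamma\rho_t+\rho_tU_t)\,dt .
\]
By It\^o's formula the right side has $\E^*$-expectation $U_0$. Lemma~\ref{lem:truncate} with $q=Y$ and Proposition~\ref{prop:tracking} now yield
\[
U_0\le\E^*G_0\le G^*+C\Theta\,\E^*\dist(Y,Q^{\eta^*})^{1/2}\le G^*+C\Theta d^{-1/16}.
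\]

\emph{Step 3: lower bound.} Let $\eta\in\Hcal_0$ satisfy the energy bound of Lemma~\ref{lem:truncate}. Now put $G=\gamma\log f(\cdot\,;\nu^\eta)$ and $\rho'_t=\chi e^{-(\beta t+G_t)/\gamma}$. By \eqref{eq:H} and convexity,
\[
-d(U-G)\ge\big(\nu(t,Y,\eta)-\nu^\eta-\rho'(U-G)\big)dt-Z^\top\sigma\,dB^\eta .
\]
Multiply by $e^{-\int_0^t\rho'}$ and take $\E^\eta$-expectations. By \eqref{eq:holder} and Proposition~\ref{prop:tracking},
\[
U_0-G_0\ge-\E^\eta\int_0^T|\nu(t,Y_t,\eta_t)-\nu_t^\eta|\,dt\ge-C\Theta d^{-1/16}.
\]
Taking the supremum over $\eta$ completes the proof.
\end{proof}

\begin{remark}
If $\Theta=o(d^{1/16})$, the theorem identifies $v$ up to a factor $1+o(1)$. For larger $\Theta$ it identifies the term of order $\Theta$ in $\log|v|$. That term vanishes when $\gamma>1$, $\chi=1$ and $0\in\Pi$, because consumption near time zero then keeps $|G^*|$ below $C\log(2\Theta)$.
\end{remark}

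\begin{remark}\label{rem:factor}
Suppose that the coefficients are unchanged when a constant is added to $Q$, so that they depend on market weights only. Add $\varsigma\,dW_0$ to every return, where $\varsigma$ is a constant and $W_0$ is an independent Brownian motion. Subtracting $\varsigma W_0(t)-\varsigma^2t/2$ from all log-capitalizations restores \eqref{eq:Y}. The square brackets in $\ell$ and $H$ gain the term $-\frac\gamma2\varsigma^2(\one^\top\pi)^2$, which is concave, nonpositive and independent of $Q$. With this change, Theorem~\ref{thm:value} holds by the same proof, provided that $\varsigma^2(\one^\top\pi^\circ)^2\le K\Theta$.
\end{remark}

\section{First-order rules}\label{sec:first}
\subsection{Optimality of deterministic weights}
For deterministic functions $\pi:[0,T]\to\Pi$ and $\nu\in L^1[0,T]$, the \emph{rule} $[\pi,\nu]$ holds the ranked weights $\pi_t$ and consumes $c_t=\chi e^{-\beta t/\gamma}V_t/f(t;\nu)$. The optimal strategies found in \cite{Itkin} for first-order models have this form.

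Freezing the coefficients along the uncontrolled curve $Q^0$ gives a time-dependent first-order model. Its optimal rule is $[\pi^{\rm M},\nu^{\rm M}]$, where
\[
\pi^{\rm M}_t=\pi^*(t,Q^0_t,0),\qquad\nu^{\rm M}_t=H(t,Q^0_t,0).
\]
Without constraints, $\pi^{\rm M}=\gamma^{-1}a^{-1}(\mu-r\one)$ along $Q^0$.

\begin{theorem}\label{thm:rules}
Let the assumptions of Theorem~\ref{thm:value} hold.
\begin{enumerate}[label=(\alph*)]
\item The rule $[\pi^{\rm M},\nu^{\rm M}]$ has loss at most $C\Theta\big(d^{-1/16}+(\Theta/d)^{1/4}\big)$.
\item Let $\gamma<1$. Let $\eta\in\Hcal_0$ satisfy the energy bound of Lemma~\ref{lem:truncate} and attain $G^*$ up to $\Theta d^{-1/16}$. With $\pi^\eta_t=\widehat\pi(t,Q^\eta_t,\eta_t)$, the rule $[\pi^\eta,\nu^\eta]$ has loss at most $C\Theta d^{-1/16}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be deterministic with $\int_0^T|\pi|^2dt\le C\Theta$, and let $V^\pi$ be its wealth from unit capital without consumption. By \eqref{eq:gibbs}, \eqref{eq:holder} and Lemma~\ref{lem:derandom},
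\begin{equation}\label{eq:fixedrule}
\Big|\log\E(V^\pi_s)^p-\sup_{\eta\in\Hcal_0}\int_0^s\ell(t,Q^\eta_t,\pi_t,\eta_t)\,dt\Big|\le C\Theta d^{-1/16},\qquad s\le T .
\end{equation}
Next, let $\rho=c/V$ be the deterministic consumption ratio of a rule $[\pi,\nu]$. Its wealth is $wV^\pi_se^{-\int_0^s\rho}$. Differentiating $f(s;\nu)^\gamma e^{\int_0^s(\nu-p\rho)}$ shows that
\[
\chi\int_0^Te^{-\beta s}\rho_s^p\,e^{\int_0^s(\nu-p\rho)}ds+e^{\int_0^T(\nu-p\rho)}=f(0;\nu)^\gamma .
\]
Consequently, any upper or lower bound on $\log\E(V_s^\pi)^p-\int_0^s\nu$ that holds for all $s$ is also a bound on $\log(pJ/w^p)-\gamma\log f(0;\nu)$.

(a) By \eqref{eq:H}, $\nu^{\rm M}_t=\max_\eta\nu(t,Q^0_t,\eta)=\max_\eta\ell(t,Q^0_t,\pi^{\rm M}_t,\eta)$, and the maximizer has $|\eta|^2\le C\Theta$. The suprema in $G^*$ and in \eqref{eq:fixedrule} may be restricted to $\int|\eta|^2dt\le C\Theta$. For such $\eta$, \eqref{eq:fixed} gives $\dist(Q^\eta,Q^0)\le C(\Theta/d)^{1/2}$. By \eqref{eq:holder}, replacing $Q^\eta$ by $Q^0$ changes the suprema by at most $C\Theta(\Theta/d)^{1/4}$. So $\log(pv/w^p)$ and $\log(pJ/w^p)$ both lie within the stated error of $\gamma\log f(0;\nu^{\rm M})$.

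(b) Using the given $\eta$ in \eqref{eq:fixedrule} yields $\log\E(V^{\pi^\eta}_s)^p\ge\int_0^s\nu^\eta-C\Theta d^{-1/16}$. Hence $\log(pJ/w^p)\ge G^*-C\Theta d^{-1/16}$. Since $p>0$, Theorem~\ref{thm:value} gives the claim.
\end{proof}

\subsection{Failure of the Merton rule in the mean-field scaling}
The condition $\Theta=o(d)$ cannot be dropped. Take $r=0$, $\chi=0$, $\sigma=I$, $\Pi=\R^d$ and
\[
\mu_k(Q)=g_k+h\Big(\int_0^1Q\,du\Big).
\]
Here the $g_k$ are uniformly bounded with sum zero, and $h$ is a fixed smooth function such that $h$ and $h'$ are bounded and strictly positive. Let $\int_0^1Y_0\,du=0$, with $\|Y_0\|_2$ bounded. This is a first-order model whose common drift responds to the average log-capitalization.

\begin{prop}\label{prop:failure}
In this model, for each $\gamma\ne1$ there is $c_0>0$ such that, for all large $d$, both the weights $\pi^{\rm M}$ and the feedback weights $\mu(Y_t)/\gamma$ have loss at least $c_0d$.
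\end{prop}

\begin{proof}
Write $\eta=\frac p\gamma\mu+\xi$. Direct calculation gives
\[
\nu=\frac p{2\gamma}|\mu|^2-\frac\gamma2|\xi|^2,\qquad\ell=\nu-\frac p2\Big|\frac\mu\gamma+\xi-\pi\Big|^2 .
\]
Only the mean $m_t=\int_0^1Q^\eta_t\,du$ enters the coefficients. The part of $\xi$ orthogonal to $\one$ does not affect $m$, and it lowers $\nu$, and also $\ell$ for both sets of weights. So we may take $\xi$ to have equal coordinates and regard it as a scalar. The test function $\varphi(y)=y$ gives
\[
\dot m=h(m)/\gamma-\tfrac12+\xi,\qquad m_0=0 .
\]
The mean $m^0$ of $Q^0$ solves $\dot m^0=h(m^0)-\frac12$. With $\zeta=\xi+(h(m)-h(m^0))/\gamma$, define
\[
\Lambda_\lambda=\sup_\xi\int_0^T\Big(\frac{p\,h(m)^2}{2\gamma}-\frac\lambda2\xi^2\Big)dt,\qquad
\Lambda^{\rm M}=\sup_\xi\int_0^T\Big(\frac{p\,h(m)^2}{2\gamma}-\frac\gamma2\xi^2-\frac p2\zeta^2\Big)dt .
\]
These numbers do not depend on $d$. By Theorem~\ref{thm:value}, \eqref{eq:gibbs} and Lemma~\ref{lem:derandom}, the losses of the feedback weights and of $\pi^{\rm M}$ are $d(\Lambda_\gamma-\Lambda_1)/p$ and $d(\Lambda_\gamma-\Lambda^{\rm M})/p$, up to $O(d^{15/16})$. Losses are nonnegative, so it suffices to show that neither difference vanishes.

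All the suprema are attained, by coercivity and weak upper semicontinuity in $L^2[0,T]$. The control $\xi=0$ does not attain $\Lambda_\lambda$, since a small constant $\xi$ with the sign of $p$ gives a first-order gain. Hence $\Lambda_\lambda$ is strictly decreasing in $\lambda>0$, and $\Lambda_\gamma\ne\Lambda_1$.

Suppose that $\Lambda^{\rm M}=\Lambda_\gamma$. Then some maximizer for $\Lambda_\gamma$ has $\zeta=0$: take a maximizer for $\Lambda^{\rm M}$ if $p>0$, and any maximizer for $\Lambda_\gamma$ if $p<0$. By Pontryagin's principle this maximizer is continuous with $\xi_T=0$, so $m_T=m^0_T$. But $\zeta=0$ also gives $\dot m-\dot m^0=\frac p\gamma h(m^0)$, which has a strict sign. This is a contradiction.
\end{proof}

\section{Mean-field models}\label{sec:mf}
We now take $\chi=0$ and let the coefficients come from functions of the relative rank.

\begin{assum}\label{ass:mf}
We have $|r|\le K$ and $\|Y_0\|_2\le K$, and the following hold.
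\begin{enumerate}[label=(\alph*)]
\item $\mu=\Av_d\mu^\infty$, and $\sigma$ is the diagonal matrix with entries $(\Av_da^\infty)^{1/2}$. Here $\mu^\infty(t,Q):(0,1)\to[-K,K]$ has total variation at most $K$, the function $a^\infty(t,Q):(0,1)\to[K^{-1},K]$ is $K$-Lipschitz, and
\[
\|\mu^\infty(t,Q)-\mu^\infty(t',Q')\|_1+\|a^\infty(t,Q)-a^\infty(t',Q')\|_\infty\le K\big(|t-t'|+\|Q-Q'\|_1\big).
\]
\item $\Pi=\Ccal\cap\R^d$ for a closed convex set $\Ccal\subset L^2(0,1)$ containing $0$. For some $u_0\in(0,1]$ with $u_0d$ an integer, $\Ccal$ is stable under averaging over every finite partition into intervals that has $u_0$ as an endpoint.
\end{enumerate}
\end{assum}

Part (b) allows no constraint, long-only constraints, bounds on gross leverage, market neutrality, the open market of the largest $u_0d$ stocks, and intersections of these. Assumptions~\ref{ass:coef} and~\ref{ass:scale} hold with $\Theta=d$ and a larger $K$.

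Write $\mu^d=\Av_d\mu^\infty$ and $a^d=\Av_da^\infty$. For $j\in\{d,\infty\}$, let $\Scal_j^\eta$ and $Q^{j,\eta}$ be the objects of Section~\ref{sec:curve} built from the drift $\mu^j$ and the variance $a^j$. The estimates \eqref{eq:fixed} hold for both. In this section $\|\cdot\|$ is the norm of $L^2([0,T]\times(0,1))$. With coefficients evaluated at $(t,q_t)$, put
\[
\Gamma_j(q,\pi,\eta)=\int_0^T\!\!\int_0^1\Big(\pi(\mu^j-r+\eta)-\tfrac12a^j\pi^2\Big)du\,dt,\qquad
I_j(q,\eta)=\int_0^T\!\!\int_0^1\frac{\eta^2}{2a^j}\,du\,dt .
\]
The limiting problem is
\[
\Wcal(Y_0)=\sup_{\eta}\Big\{p\sup_{\pi}\Gamma_\infty(Q^{\infty,\eta},\pi,\eta)-I_\infty(Q^{\infty,\eta},\eta)\Big\},
\]
where $\eta$ and $\pi$ are square integrable and $\pi_t\in\Ccal$. It involves $d$ only through the initial curve.

To define the portfolio, let $n=\lfloor d^{2/5}\rfloor$. Split $[0,T]$ into $n$ equal periods. Split the ranks into at most $2n+2$ blocks of at most $d/n$ consecutive ranks, one of which ends at rank $u_0d$. Call a function \emph{simple} if it is constant on each product of a period and a block. Among the simple $\Ccal$-valued $\pi$ with $\|\pi\|\le n$, choose a maximal $1/n$-separated set $\Ncal$ containing $0$. Comparing volumes gives $\log\#\Ncal\le Cn^2\log(2n)$. Dividing the initial wealth equally among the rules in $\Ncal$ produces the admissible weights
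\[
\pi^{\rm u}_t=\frac{\sum_{\pi\in\Ncal}V^\pi_t\,\pi_t}{\sum_{\pi\in\Ncal}V^\pi_t}.
\]
They are computed from observed prices, without reference to $\mu$, $\sigma$ or $\gamma$.

\begin{theorem}\label{thm:universal}
Let Assumption~\ref{ass:mf} hold and let $\chi=0$. For every $\gamma\in(0,\infty)\setminus\{1\}$,
\[
\Big|\frac1d\log\frac{p\,v(x,w)}{w^p}-\Wcal(Y_0)\Big|\le Cd^{-1/40}\qquad\text{and}\qquad\frac1d\,\Lcal(\pi^{\rm u},0)\le Cd^{-1/40}.
\]
\end{theorem}

\begin{proof}
For a set $\Mcal$ of $\Ccal$-valued functions containing $0$, let
\[
\Wcal_j^\Mcal(\eta)=p\sup_{\pi\in\Mcal}\Gamma_j(Q^{j,\eta},\pi,\eta)-I_j(Q^{j,\eta},\eta).
\]
As in \eqref{eq:coercive}, suprema over $\eta$ may be restricted to $\|\eta\|\le C_2$, with $C_2$ independent of $\Mcal$. For such $\eta$, suprema over $\pi$ may be restricted to $\|\pi\|\le C_3-1$ for some $C_3$. Let $\Ncal_0=\{\pi\in\Ncal:\|\pi\|\le C_3\}$. We may assume that $n\ge C_3$, since for bounded $d$ all quantities in the theorem are bounded. Write $\bar\eta$ for the orthogonal projection of $\eta$ onto the simple functions, and likewise for other functions.

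\emph{Step 1: the curve depends only on averages.} We show that for $i,j\in\{d,\infty\}$ and $\|\eta\|\le C_2$,
\begin{equation}\label{eq:average}
\dist(Q^{i,\eta},Q^{j,\bar\eta})\le Cn^{-1/8}.
\end{equation}
Let $Q=Q^{i,\eta}$, $Q'=\Scal_i^{\bar\eta}Q$ and $e=Q-Q'$. By \eqref{eq:time}, both paths are bounded and $\frac12$-H\"older in $L^2(0,1)$. By \eqref{eq:tail}, each of their curves oscillates by at most $C\sqrt n$ on $[1/n,1-1/n]$. The blocks not contained in that interval have total length at most $4/n$. Hence $\iint|e-\bar e|\le Cn^{-1/2}$.

Apply \eqref{eq:kato} with $\phi(z)=\sqrt{1+z^2}-1$. By Jensen's inequality,
\[
\phi(\|e_t\|_1)\le\int_0^t\!\!\int_0^1\phi'(e)(\eta-\bar\eta)\,du\,ds .
\]
Let $t'\le t$ be the last endpoint of a period. Since $\phi'$ is bounded and Lipschitz, $1_{[0,t]}\phi'(e)$ is within $Cn^{-1/4}$ of $1_{[0,t']}\phi'(\bar e)$ in the norm $\|\cdot\|$. The latter function is simple, hence orthogonal to $\eta-\bar\eta$. Thus $\|e_t\|_1\le Cn^{-1/8}$. Also $\dist(\Scal_i^{\bar\eta}Q,\Scal_j^{\bar\eta}Q)\le C/d$ by \eqref{eq:lip}. Now \eqref{eq:fixed} gives \eqref{eq:average}.

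\emph{Step 2: averaging does not lower the objective.} We show that if $\Mcal$ and $\Mcal'$ contain $\Ncal_0$, then
\begin{equation}\label{eq:coarse}
\Wcal_i^\Mcal(\eta)\le\Wcal_j^{\Mcal'}(\bar\eta)+Cn^{-1/16}.
\end{equation}
Let $\bar\mu$ and $\bar a$ be the projections of $\mu^\infty(t,Q_t)$ and $a^\infty(t,Q_t)$. By Assumption~\ref{ass:mf}(a) and \eqref{eq:average}, the drifts on both sides of \eqref{eq:coarse} are within $Cn^{-1/16}$ of $\bar\mu$ in the norm $\|\cdot\|$. The variances are uniformly within $Cn^{-1/8}$ of $\bar a$. We may therefore replace $\Gamma$ and $I$ on both sides by the functionals $\bar\Gamma$ and $\bar I$ with coefficients $\bar\mu,\bar a$. Orthogonality gives
\begin{align*}
\bar\Gamma(\pi,\eta)&=\bar\Gamma(\bar\pi,\bar\eta)+\iint\Big((\pi-\bar\pi)(\eta-\bar\eta)-\tfrac12\bar a(\pi-\bar\pi)^2\Big)\le\bar\Gamma(\bar\pi,\bar\eta)+\bar I(\eta-\bar\eta),\\
\bar I(\eta)&=\bar I(\bar\eta)+\bar I(\eta-\bar\eta).
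\end{align*}
If $\pi$ is $\Ccal$-valued, so is $\bar\pi$. Let $\Gamma^*$ be the maximum of $\bar\Gamma(\cdot,\bar\eta)$ over simple $\Ccal$-valued functions. Its maximizer is within $1/n$ of $\Ncal_0$, so
\[
\Gamma^*-\frac Cn\le\sup_\Mcal\bar\Gamma(\cdot,\eta)\le\Gamma^*+\bar I(\eta-\bar\eta),\qquad
\Gamma^*-\frac Cn\le\sup_{\Mcal'}\bar\Gamma(\cdot,\bar\eta)\le\Gamma^* .
\]
Since $p<1$, these inequalities imply \eqref{eq:coarse}.

If $\Mcal$ is the set of all square integrable $\Pi$-valued functions, then $G^*=prT+d\sup_{\Hcal_0}\Wcal_d^\Mcal$. Simple functions lie in $\Hcal_0$. So \eqref{eq:coarse}, used in both directions, shows that the three numbers
\begin{equation}\label{eq:three}
G^*/d,\qquad\Wcal(Y_0),\qquad\sup_{\eta\in\Hcal_0}\Wcal_d^{\Ncal_0}(\eta)
\end{equation}
differ by at most $Cn^{-1/16}\le Cd^{-1/40}$. With Theorem~\ref{thm:value}, this proves the first assertion.

\emph{Step 3: the mixture.} Let $\Xi=\max_{\pi\in\Ncal_0}\log V^\pi_T$. The terminal wealth of $\pi^{\rm u}$ is at least $we^\Xi/\#\Ncal$, so
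\[
\Lcal(\pi^{\rm u},0)\le\frac1p\Big(\log\frac{p\,v}{w^p}-\log\E e^{p\Xi}\Big)+\log\#\Ncal .
\]
For $\eta\in\Hcal$ we have $\log V^\pi_T=rT+d\,\Gamma_d(Y,\pi,\eta)+\int_0^T\pi^\top\sigma\,dB^\eta$. For $\pi\in\Ncal_0$ the stochastic integral has quadratic variation at most $Cd$. The maximum of the absolute values of these integrals therefore has $\E^\eta$-expectation at most $C\sqrt{d\log(2\#\Ncal)}\le Cd^{39/40}$. By \eqref{eq:gibbs},
\[
\frac1d\log\E e^{p\Xi}=\sup_{\eta\in\Hcal}\E^\eta\Big[p\max_{\pi\in\Ncal_0}\Gamma_d(Y,\pi,\eta)-I_d(Y,\eta)\Big]+O(d^{-1/40}).
\]
Lemma~\ref{lem:derandom} with $\Theta=d$ applies to $d$ times the functional in brackets. It shows that this supremum is within $Cd^{-1/16}$ of the third number in \eqref{eq:three}. Since $\log\#\Ncal\le Cd^{39/40}$, the second assertion follows from the first.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BS} G.~Baker and C.~Smyth. Traveling waves in equity markets with rank-based entry and exit. arXiv:2608.27156, 2026.
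\bibitem{BFK} A.~D. Banner, R.~Fernholz and I.~Karatzas. Atlas models of equity markets. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{BG} A.~D. Banner and R.~Ghomrasni. Local times of ranked continuous semimartingales. \emph{Stochastic Process. Appl.} 118, 2008.
\bibitem{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.
\bibitem{BDF} A.~Budhiraja, P.~Dupuis and M.~Fischer. Large deviation properties of weakly interacting processes via weak convergence methods. \emph{Ann. Probab.} 40, 2012.
\bibitem{CDJS} P.~Cardaliaguet, S.~Daudin, J.~Jackson and P.~E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 61, 2023.
\bibitem{CH} P.~Cheridito and Y.~Hu. Optimal consumption and investment in incomplete markets with general constraints. \emph{Stoch. Dyn.} 11, 2011.
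\bibitem{Cover} T.~M. Cover. Universal portfolios. \emph{Math. Finance} 1, 1991.
\bibitem{CSW} C.~Cuchiero, W.~Schachermayer and T.-K.~L. Wong. Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio. \emph{Math. Finance} 29, 2019.
\bibitem{DSVZ} A.~Dembo, M.~Shkolnikov, S.~R.~S. Varadhan and O.~Zeitouni. Large deviations for diffusions interacting through their ranks. \emph{Comm. Pure Appl. Math.} 69, 2016.
\bibitem{Fernholz} E.~R. Fernholz. \emph{Stochastic Portfolio Theory}. Springer, 2002.
\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer, 2006.
\bibitem{Follmer} H.~F\"ollmer. Time reversal on Wiener space. In \emph{Stochastic Processes: Mathematics and Physics}, Lecture Notes in Math. 1158. Springer, 1986.
\bibitem{HIM} Y.~Hu, P.~Imkeller and M.~M\"uller. Utility maximization in incomplete markets. \emph{Ann. Appl. Probab.} 15, 2005.
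\bibitem{Itkin} D.~Itkin. Consumption-investment problem in rank-based models. arXiv preprint, October 2025.
\bibitem{JR13} B.~Jourdain and J.~Reygner. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 1, 2013.
\bibitem{JR15} B.~Jourdain and J.~Reygner. Capital distribution and portfolio performance in the mean-field Atlas model. \emph{Ann. Finance} 11, 2015.
\bibitem{KK} I.~Karatzas and D.~Kim. Open markets. \emph{Math. Finance} 31, 2021.
\bibitem{Kazamaki} N.~Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Math. 1579. Springer, 1994.
\bibitem{Kobylanski} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28, 2000.
\bibitem{KS} P.~Kolli and M.~Shkolnikov. SPDE limit of the global fluctuations in rank-based models. \emph{Ann. Probab.} 46, 2018.
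\bibitem{Merton} R.~C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econom. Statist.} 51, 1969.
\bibitem{Shkolnikov} M.~Shkolnikov. Large systems of diffusions interacting through their ranks. \emph{Stochastic Process. Appl.} 122, 2012.
\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.
\bibitem{Vazquez} J.~L. V\'azquez. \emph{The Porous Medium Equation: Mathematical Theory}. Oxford University Press, 2007.
\end{thebibliography}

\end{document}
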